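# LeanHedge: Optimal Burn-in and Label Complexity for Active Learning with Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiclass prediction with expert advice when labels are costly and a few examples may be played out of turn in a *burn-in* phase. Suppose the $M\times N$ matrix of expert predictions is $\zeta$-compact and some expert makes at most $L=\epsilon M$ mistakes. Kumar, Abernethy and Saligrama matched the regret bound of Hedge using a burn-in of roughly $\zeta\log N\log(1/\epsilon)$ rounds and $O(\zeta L)$ further labels. We improve all three parts of this guarantee. The burn-in depends on the sum of $\log N/\log(2\zeta)$ and roughly $\log(1/\epsilon)$, in place of a product. The term $\zeta L$ becomes $L+\zeta\sqrt{L\ln N}/\ln(2\zeta)$. The leading constant of the regret drops from $\sqrt2$ to any number above $1$, still with high probability. We also prove lower bounds that match both the burn-in and the label complexity up to constant factors, in an explicit range of parameters.

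## 1. Introduction

In prediction with expert advice, a learner labels $M$ examples one at a time and tries to do almost as well as the best of $N$ experts. If that expert makes at most $L=\epsilon M$ mistakes, Hedge (Freund & Schapire, 1995) has regret at most $\sqrt{2L\ln N}+\ln N$. It pays for this by reading all $M$ labels.

Kumar et al. (2022) showed that most of these labels can be saved. Their learner sees the experts' predictions in advance and may move a few examples to the front of the sequence. The cost is governed by the *compactness* $\zeta$ of the prediction matrix, a combinatorial relative of the disagreement coefficient. Put $S=\lceil\log_2\frac1{\epsilon\zeta}\rceil$. At constant confidence, their algorithm ActiveHedge attains the bound of Hedge with a burn-in of $O(\zeta S\ln N+\zeta S\ln S)$ rounds and $O(\zeta L)$ further labels.

These bounds contain two products. The burn-in pays $\ln N$ at each of $S$ scales, and the second phase pays $\zeta$ labels for each mistake of the best expert. We give a polynomial-time algorithm, LeanHedge, that avoids both.

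**Theorem 1.1** (Informal). *Fix $\delta>0$ and a confidence level. On a $\zeta$-compact matrix, LeanHedge has*

1. *a burn-in of $O(B)$ rounds, where $B=\zeta\frac{\ln N}{\ln 2\zeta}+\zeta S\ln S$;*
2. *label complexity $O\big(B+L+\zeta\frac{\sqrt{L\ln N}}{\ln 2\zeta}\big)$;*
3. *regret at most $(1+\delta)\sqrt{L\ln N}+\ln N$.*

For example, if $\zeta\le\sqrt{L/\ln N}$, the learner needs only $O(L)$ labels after the burn-in, with no dependence on $\zeta$. The remaining terms are necessary.

**Theorem 1.2** (Informal). *Let $M$ and $N$ be polynomially large in the other parameters, and let the failure probability be moderately small. Then the label complexity of LeanHedge is minimax optimal up to a constant factor. So is its burn-in, even among learners allowed quadratically more labels.*

**Where the savings come from.** Think of a service that must classify a known queue of documents, using a library of classifiers and an expensive human reviewer. The burn-in narrows down the library at finer and finer scales. If evidence is carried from one scale to the next, the $\ln N$ nats needed to single out a classifier are bought only once, and each scale adds only a short check.

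Afterwards about $\zeta L$ documents are still in dispute, but on most of them the weighted vote is nearly unanimous. Occasional spot checks reveal whether a small minority is consistently right. The difficulty is to make such rare checks reliable with high probability without increasing the regret.

**Related Work.** The model, the notion of compactness and the two-phase design are due to Kumar et al. (2022). We know of no later improvement of their theorem.

Label-efficient prediction without structural assumptions was analyzed by Cesa-Bianchi et al. (2005). Querying in proportion to weighted disagreement appears in Karimi et al. (2021), Liu et al. (2024) and Castro et al. (2023), and we borrow that principle. The last of these is closest to our second phase. For binary labels it keeps the expected regret $\ln N/\eta+M\eta/8$ of exponential weights, and it bounds the number of labels under a stochastic gap assumption. With a perfect expert it also uses logarithmically small query rates. Our guarantees are small-loss bounds that hold with high probability on arbitrary multiclass sequences.

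In the IID batch setting, Hanneke (2025) removed the disagreement coefficient from the leading term of the agnostic label complexity. Our term $L$ is an online counterpart, obtained by a different method. A batch result does not account for the loss suffered while learning.

Our burn-in applies multiplicative weights to random queries concentrated on contested points, as do Price & Zhou (2023). Their general bound multiplies the optimal query complexity by $\log N$, so it does not give an additive bound like ours. Dividing $\log N$ by a logarithm through tests of the majority vote is known in noiseless exact learning (Hegedüs, 1995).

Our prediction rule is a multiclass form of the rule of Vovk (1990) and Cesa-Bianchi et al. (1997), which is the source of the constant $1$ under full information. Our biased estimator adapts implicit exploration (Kocák et al., 2014; Neu, 2015). The label lower bound adapts two standard devices, biased coins (Kääriäinen, 2006) and hidden blocks (see Hanneke & Yang, 2015).

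## 2. Notation, Setting, and Background

The matrix $\mathbf X\in[K]^{M\times N}$ holds the predictions of $N\ge2$ experts on $M$ examples, which we also call rows. The labels $y_1,\dots,y_M\in[K]$ are arbitrary but fixed in advance. A prediction $\hat y$ is a distribution on $[K]$, and its loss is $\ell(\hat y,y)=1-\hat y(y)$. This equals the absolute loss used by Kumar et al. The best expert $b$ makes at most $L=\epsilon M$ mistakes, and the regret $\mathrm{REG}$ is the learner's total loss minus that of $b$.

### 2.1. Basics: Weighted Votes

Given weights on the experts and a row, let $A_l$ be the fraction of weight predicting label $l$. The *plurality* $\bar y$ is a label maximizing $A_l$, and the *dissent* is $a=1-A_{\bar y}$. The *mix loss* at rate $\eta$ is
$$\mu_\eta(A)=-\tfrac1\eta\ln\big(A+(1-A)e^{-\eta}\big)\in[0,1].$$
Multiplying the weight of every wrong expert by $e^{-\eta}$ lowers the logarithm of the total weight by $\eta\mu_\eta(A_y)$.

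### 2.2. Prediction Matrix Compactness

For $V\subseteq[N]$, let $\mathrm{PoC}(V)$ be the set of rows on which the experts in $V$ are not unanimous. Let $\mathrm{DIAM}(V)$ be the largest Hamming distance between two of their columns.

**Definition 2.1** (Kumar et al., 2022). For $\zeta\ge1$, the matrix $\mathbf X$ is *$\zeta$-compact* if $|\mathrm{PoC}(V)|\le\zeta\,\mathrm{DIAM}(V)$ for every nonempty $V$.

With $\rho\in(0,1)$ the failure probability, we write
$$n=\ln N,\qquad \kappa=1+\tfrac12\ln\zeta,\qquad d=n/\kappa,\qquad \Lambda=\ln(8/\rho).$$
Note that $1\le\kappa\le\sqrt\zeta$ and $e^\kappa=e\sqrt\zeta$.

### 2.3. Online active learning with experts

The learner knows $\mathbf X$ and the upper bounds $\zeta$ and $\epsilon$. It plays each row once, by predicting and then deciding whether to query the label. In Phase I, the burn-in, it picks rows adaptively. In Phase II it plays the remaining rows in their original order. Every row counts toward the regret.

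## 3. Algorithm and Performance Guarantee

### 3.1. An Overview of LeanHedge

LeanHedge keeps two weight vectors. The *search weights* $v$ select the burn-in rows and are never reset. The *forecasting weights* $w$ produce the predictions in both phases.

**Phase I** maintains a candidate set $V$ and a bound $m\ge|\mathrm{PoC}(V)|$. Each epoch either removes a large amount of search weight or certifies that $m$ can be halved. The target number $s$ of halvings is by default
$$T=\max\{0,\lfloor\log_2\tfrac1{\epsilon\zeta}\rfloor-11\}.$$
For $0\le s\le T$, set
$$h=\ln\frac{4(s+d+2)}\rho,\qquad k=\lceil512\zeta h\rceil,\qquad J=\lceil2(s+1+d/h)\rceil .$$

---

**Algorithm 1: LeanHedge**

Start with $V=[N]$, $m=M$, and $v_j=w_j=1$ for all $j$.

*Phase I.* Run the following epoch until $s$ epochs have been accepted or $J$ epochs have been run.

1. Put $P=\mathrm{PoC}(V)$ and $r=m/(4\zeta)$.
2. For $t=1,\dots,k$:
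   - Using the weights $v$ restricted to $V$, compute the plurality $\bar y^t_i$ and the dissent of each $i\in P$.
   - Let $U$ consist of the $\min\{|P|,\lfloor m/\kappa\rfloor\}$ rows of largest dissent. Put $\beta_i=1$ on $U$ and $\beta_i=\kappa$ on $P\setminus U$.
   - Draw $I=i\in P$ with probability $\kappa/(2m\beta_i)$. With the remaining probability, draw nothing.
   - If a row $I$ is drawn, play it with Algorithm 2 unless it has been played already. Then multiply $v_j$ by $e^{-\beta_I}$ for each $j$ with $X_{I,j}\ne y_I$.
   - Let $\xi_t\in[0,1]$ be the decrease of $\kappa^{-1}\ln\sum_{j\in V}v_j$ in this step.
3. If $\sum_t\xi_t\le h$, *accept* the epoch. Keep in $V$ only the experts that, for more than $k/2$ values of $t$, differ from $\bar y^t$ on at most $r$ rows of $P$. Then halve $m$.

*Phase II.* Go through the unplayed rows in order. Play those in $\mathrm{PoC}(V)$ with Algorithm 2. On the others, output the common prediction of $V$ and do not query.

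---

If $V$ becomes empty, or fewer than $s$ epochs are accepted, the run has failed. It then ends the burn-in and finishes arbitrarily.

**The forecaster** has a parameter $\delta\in(0,1]$. Define
$$G=L+n,\quad \Delta=\delta\sqrt{Ln},\quad x=\sqrt{\frac n{4L+n}},\quad \eta=\frac{4x}{1+x},\quad \lambda=\frac{8\Lambda}\Delta,$$
$$\theta=\frac{\Delta}{100(\eta+\lambda)G},\quad u=e^{\kappa/2},\quad H=\lceil105u^2(1+\lambda/\eta)G\rceil,\quad f(A)=1-(1+x)\mu_\eta(A).$$

---

**Algorithm 2: Playing row $i$**

1. Compute $A_l$, $\bar y$ and $a$ from the weights $w$ on all $N$ experts. Predict $\hat y(l)=\max\{0,f(A_l)\}$ for $l\ne\bar y$, and put the remaining mass on $\bar y$.
2. Call the round *contested* if $a>\theta\eta$, *quiet* if $a\le\theta\eta/u$, and *borderline* otherwise. The first $H$ borderline rounds are *early* and the others are *late*. Set
$$\pi=\begin{cases}2a/\theta+2\lambda&\text{if contested},\\ 2\eta+2\lambda&\text{if early},\\ 4\eta/\kappa&\text{if quiet or late},\end{cases}\qquad q=\pi+2\lambda .$$
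3. The gain of expert $j$ over the plurality is $g_j=\mathbb 1[X_{i,j}=y_i]-\mathbb 1[\bar y=y_i]$. Write it as $g_j=\sigma_j-\mathbb 1[X_{i,j}\ne\bar y]$, where
$$\sigma_j=\mathbb 1[\bar y\ne y_i]\big(\mathbb 1[X_{i,j}\ne\bar y]+\mathbb 1[X_{i,j}=y_i]\big).$$
4. In Phase I, or if $q\ge1$, the round is *forced*: query $y_i$ and put $\hat g_j=g_j$. Otherwise draw $Z\sim\mathrm{Bernoulli}(q)$, query only if $Z=1$, and put
$$\hat g_j=Z\sigma_j/\pi-\mathbb 1[X_{i,j}\ne\bar y].$$
5. Multiply each $w_j$ by $e^{\eta\hat g_j}$.

---

The estimate $\hat g$ is exact whenever the plurality is right, so sampling noise arises on only $O(G)$ rounds. Also, a borderline round with a correct plurality costs the learner nothing, although its mix loss is positive. The savings from early rounds pay for the low query rate on late rounds.

### 3.2. Regret and Label Guarantees

Define
$$B^*=\zeta\Big(d+S\ln\frac S\rho\Big),\qquad Q^*=B^*+L\Big(1+\frac\Lambda n\Big)+\zeta(d+\Lambda)\sqrt{\frac Ln}.$$
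All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

**Theorem 3.1.** *Let $\mathbf X$ be $\zeta$-compact, let some expert make at most $L=\epsilon M$ mistakes, and suppose $L\ge1$ and $10\epsilon\zeta\le1$. For any $\delta\in(0,1]$, LeanHedge with $s=T$ satisfies the following with probability at least $1-\rho$:*

1. *it queries $O(\min\{\delta^{-2}Q^*,\;B^*+\zeta L\})$ labels;*
2. *Phase I has $O(B^*)$ rounds;*
3. $\mathrm{REG}\le(1+\delta)\sqrt{L\ln N}+\ln N$.

For $\delta=0.4$, the comparison with Theorem 3.1 of Kumar et al. (2022) is as follows. The first two rows omit constant factors.

| | ActiveHedge | LeanHedge |
|---|---|---|
| Burn-in | $\zeta Sn+\zeta S\ln(S/\rho)$ | $\zeta n/\kappa+\zeta S\ln(S/\rho)$ |
| Additional label term, for $\rho\ge e^{-d}$ and $d\ge1$ | $\zeta L$ | $\min\{\zeta L,\ L+\zeta\sqrt{Ln}/\kappa\}$ |
| Regret | $\sqrt{2Ln}+n$ | $1.4\sqrt{Ln}+n$ |

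The burn-in can also be cut short.

**Corollary 3.2.** *Suppose in addition that $L\ge n$, and let $0\le s\le T$. Phase I is empty if $s=0$, and otherwise has $O(\zeta(d+s\ln(2s/\rho)))$ rounds. With probability at least $1-\rho$, the same regret bound holds and the number of Phase II queries is*
$$O\Big(\delta^{-2}\Big[L\Big(1+\frac\Lambda n\Big)+\frac{M(d+\Lambda)}{2^s\sqrt{Ln}}\Big]\Big).$$

For fixed $\rho,\delta$ and $\ln N\ll L\ll M$, this gives $o(M)$ labels with no burn-in at all. The remark in Section 2.3 of Kumar et al. (2022), that $\Omega(M)$ labels are needed without a burn-in, therefore does not extend to small $\epsilon$. Both results are proved in Appendix A.

## 4. Lower Bounds

Fix $\mathbf X$ and $L$. A *$(B,Q,R,\rho)$-learner* meets the following requirement for every label vector on which some expert makes at most $L$ mistakes. With probability at least $1-\rho$, it makes at most $B$ queries in Phase I, makes at most $Q$ queries in total, and has regret at most $R$. A lower bound on $B$ is also a lower bound on the length of the burn-in. Below, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

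**Theorem 4.1** (Burn-in). *Let $\zeta\ge32$, $\rho\le1/300$ and $R\ge1$, and let $Q,S'$ be positive integers. Suppose $N\ge(\zeta S'Q/\rho)^C$ and $M\ge C2^{S'}\zeta QRn$. There is a $\zeta$-compact binary matrix on which every $(B,Q,R,\rho)$-learner, even for $L=0$, has*
$$B\ge c\,\zeta\big(d+S'\ln(1/\rho)\big).$$

**Theorem 4.2** (Labels). *Let $\zeta\ge32$, $\rho\le1/8$, $L\ge1$, $\min\{M,N\}\ge\zeta L$ and $\sqrt{Ln}\le R\le cL$. There is a $\zeta$-compact binary matrix on which every $(B,Q,R,\rho)$-learner, for any $B$, has*
$$Q\ge c\Big(\frac{L^2n}{R^2}+\frac{\zeta Ld}R\Big).$$

**Corollary 4.3.** *Let $\zeta\ge32$, $L\ge1$, $N\ge(\zeta L/\rho)^C$, $M\ge(\zeta Ln)^C$ and $e^{-d}\le\rho\le\min\{1/300,1/S\}$. In the worst case over $\zeta$-compact matrices, attaining regret $\sqrt{2L\ln N}+\ln N$ with probability $1-\rho$ requires $\Omega(Q^*)$ labels. Attaining it with at most $(Q^*)^2$ labels requires a burn-in of $\Omega(B^*)$ rounds.*

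For a constant $\rho\le1/300$, the same arguments leave only a factor $\ln S=O(\log\log\frac1\epsilon)$ between the upper and lower bounds, on the term $\zeta S$.

## A. Proof of Theorem 3.1

We analyze Phase I first and the forecaster second. Throughout, $0\le s\le T$, and $\mathbb E_t$ denotes expectation given everything before step $t$. By the choice of $T$, every epoch has
$$m\ge2^{12}\zeta L.\tag{1}$$

**Lemma A.1.** *We always have $|\mathrm{PoC}(V)|\le m$, and the sampling probabilities in Algorithm 1 sum to at most $1$.*

*Proof.* The first claim holds initially. Two survivors of an accepted epoch are each within $r$ of more than half of the vectors $\bar y^t$, so both are within $r$ of a common one. They also agree outside $P$. The new set thus has diameter at most $2r$, and compactness gives $|\mathrm{PoC}(V)|\le2\zeta r=m/2$.

The probabilities sum to at most $\kappa|U|/(2m)+|P|/(2m)\le1$. ∎

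Call a step *bad* if $b$ differs from $\bar y^t$ on more than $r$ rows of $P$.

**Lemma A.2.** *On a bad step, $\mathbb E_t\xi_t\ge1/(64\zeta)$.*

*Proof.* Let $\alpha_i$ be the fraction of the search weight in $V$ that is correct on row $i$, and put $\mu_i=\mu_{\beta_i}(\alpha_i)$. Drawing $i$ gives $\xi_t=\beta_i\mu_i/\kappa$. Hence $\mathbb E_t\xi_t=\frac1{2m}\sum_{i\in P}\mu_i$, and it suffices to show $\sum_i\mu_i\ge r/8$.

Suppose some row of $P\setminus U$ has dissent above $e^{-\kappa}$. Then so does every row of $U$, and $|U|=\lfloor m/\kappa\rfloor\ge m/(2\kappa)$. Since $1-\alpha_i$ is at least the dissent, Lemma D.2 gives
$$\sum_{i\in U}\mu_i\ge\frac{0.4\,m}{2\kappa e^\kappa}\ge\frac m{5e\zeta}\ge\frac r8 .$$

Otherwise every row of $P\setminus U$ has dissent at most $e^{-\kappa}$. The step is bad, so by (1) the plurality is wrong on more than $r-L\ge r/2$ rows of $P$. If such a row is in $U$, then $\alpha_i\le1/2$, and $\mu_i\ge3/8$ by Lemma D.2. If it is not in $U$, then $\alpha_i\le e^{-\kappa}$, and $\mu_i\ge1-(\ln2)/\kappa\ge1/4$. The sum is again at least $r/8$. ∎

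**Lemma A.3.** *With probability at least $1-\rho/2$, Phase I accepts $s$ epochs and ends with $b\in V$. For $s\ge1$ it always has $O(\zeta(d+s\ln(2s/\rho)))$ rounds.*

*Proof.* Assume $s\ge1$. Let $\chi_t=(\beta_I/\kappa)\mathbb 1[X_{I,b}\ne y_I]\in[0,1]$, with $\chi_t=0$ if nothing is drawn. Then $\mathbb E_t\chi_t\le L/(2m)$. By (1) and $k\le2^{10}\zeta h$, these conditional means sum to at most $h/8$ in each epoch.

By Lemma D.1, except with probability $(J+1)e^{-h}\le\rho/2$,
$$\sum_t\xi_t>\tfrac12\sum_t\mathbb E_t\xi_t-h\ \text{ in each epoch},\qquad \sum_{\text{all steps}}\chi_t<\frac{Jh}4+h .$$
Assume these inequalities. In an accepted epoch, $\sum_t\mathbb E_t\xi_t<4h\le k/(128\zeta)$. By Lemma A.2, fewer than $k/2$ of its steps are bad, so $b$ survives.

The potential $\kappa^{-1}\ln(\sum_{j\in V}v_j/v_b)$ is therefore always nonnegative. It starts at $d$, changes by $\chi_t-\xi_t$ at each step, and does not increase when $V$ shrinks. If $J$ epochs were run and fewer than $s$ accepted, we would have
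$$(J-s)h<\sum_{\text{all steps}}\xi_t\le d+\frac{Jh}4+h.$$
This gives $J<\frac43(s+1+d/h)$, contradicting the choice of $J$.

Finally, the length is at most $Jk=O(\zeta(sh+d))$, and
$$sh=s\ln\frac{4(s+2)}\rho+s\ln\Big(1+\frac d{s+2}\Big)\le s\ln\frac{4(s+2)}\rho+d.\qquad∎$$

We turn to the forecaster. Its parameters satisfy
$$x\le1,\qquad 1-\frac\eta4=\frac1{1+x},\qquad \sqrt{n/G}\le\eta\le\min\{2,\,2\sqrt{n/L}\}.$$
In particular $\eta G\ge\Delta$, so $\theta\le1/100$. Substituting the value of $x$ also gives
$$xL+\frac{(1+x)n}\eta=\frac{\sqrt{n(4L+n)}+n}2\le\sqrt{Ln}+n.\tag{2}$$

Index the calls to Algorithm 2 by $t$, and let $\mu_t=\mu_\eta(A_y)$, where $y$ is the true label of the row played. Call the round an *upset* if $\bar y\ne y$, and let $\omega_t$ be the indicator of an upset. Since the labels are fixed, $\omega_t$ and the type of the round are determined before $Z$ is drawn.

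**Lemma A.4.** *The prediction is a probability distribution with loss at most $(1+x)\mu_t$. The loss is at least $1/2$ on an upset. It is $0$ on a borderline round that is not an upset.*

*Proof.* The function $f$ is concave and increasing, with $f(1)=1$. Lemma D.2 gives $f(1/2)\le1/2$. Concavity then implies $f(A)\le A$ for all $A\le1/2$.

If exactly $p\ge2$ labels have $f(A_l)>0$, Jensen's inequality bounds the sum of these values by $pf(1/p)\le1$. The bound $1$ is immediate if $p\le1$. So $\hat y$ is a distribution with $\hat y(l)\ge f(A_l)$ for every $l$, which proves the first claim.

On an upset, $A_y\le1/2$, so $\hat y(y)\le1/2$.

On a borderline round, each $l\ne\bar y$ has $A_l\le\eta/16$. Lemma D.2 gives $\mu_\eta(A_l)\ge1-\eta/4$, so $f(A_l)\le0$. All the mass is therefore on $\bar y$. ∎

Let $p_j$ be the normalized forecasting weights, and define
$$\phi_t=\ln\sum_jp_je^{\eta g_j}=\eta(\omega_t-\mu_t),\qquad \hat\phi_t=\ln\sum_jp_je^{\eta\hat g_j},\qquad D_t=\frac{\hat\phi_t-\phi_t}\eta .$$

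**Lemma A.5.** *Condition on Phase I. With probability at least $1-3\rho/8$, the following hold on every prefix of the calls, where $E$ is the number of upsets in the prefix:*
$$\sum_t(g_{t,b}-\hat g_{t,b})\le\Delta/8,\tag{3}$$
$$\sum_{t\text{ not late}}D_t\le5\theta(\eta+\lambda)E+\Delta/8,\tag{4}$$
$$\sum_{t\text{ late}}D_t\le\theta u\big((8\eta+4\lambda)E+\Lambda\big).\tag{5}$$

*Proof.* We have $\hat g=g$ except on unforced upsets, so only those rounds contribute. Fix one. Note that $0\le\sigma_j\le2$, and that $\sigma_j=\hat g_j=0$ for experts predicting $\bar y$.

*Proof of (3).* Using $1-e^{-z}\ge z/(1+z)$ for $z\ge0$, and $q\ge\pi+\lambda\sigma_b$,
$$\mathbb E_te^{\lambda(g_b-\hat g_b)}\le\exp\big(\lambda\sigma_b-q(1-e^{-\lambda\sigma_b/\pi})\big)\le\exp\Big(\lambda\sigma_b-\frac{q\lambda\sigma_b}{\pi+\lambda\sigma_b}\Big)\le1 .$$
Since $\Lambda/\lambda=\Delta/8$, Lemma D.1 gives (3).

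*Proof of (4).* On a contested or early round, $\max\{2\eta,2\lambda,2a/\theta\}\le\pi<1$. Put $\bar\sigma=\sum_jp_j\sigma_j\le2a$. Jensen's inequality gives $\phi_t\ge\eta(\bar\sigma-a)$. Also $\eta\hat g_j\le1$, and $e^z\le1+z+z^2$ for $z\le1$, so
$$\hat\phi_t\le\eta(Z\bar\sigma/\pi-a)+\eta^2a(1+4Z/\pi^2).$$
Therefore
$$D_t\le Y_t:=\bar\sigma(Z/\pi-1)+\eta a+4\eta aZ/\pi^2 .$$
The coefficient of $Z$ lies in $[0,2\theta]$. Since $q\le2\pi$, we have $\mathbb E_tY_t\le2\lambda\theta+\eta\theta/2+4\eta\theta$.

On a quiet or late upset, all $g_j\ge0$, so $\phi_t\ge0$. Here $e^{2\eta/\pi}=u$, and hence
$$D_t\le\tfrac1\eta\ln(1-a+au^Z)\le Zau/\eta,\qquad q\le4\eta+2\lambda.\tag{6}$$
On a quiet round this gives $D_t\le Y_t:=\theta Z$.

So on every unforced upset that is not late, $Y_t$ has range at most $2\theta$ and mean at most $\theta(5\eta+2\lambda)$. Hoeffding's lemma yields
$$\mathbb E_te^{\lambda D_t}\le\exp\big(\lambda\theta(5\eta+2\lambda)+\lambda^2\theta^2/2\big)\le e^{5\lambda\theta(\eta+\lambda)} .$$
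Lemma D.1 now gives (4).

*Proof of (5).* On an unforced late upset, (6) gives $D_t\le\theta uZ$. Apply the upper tail in Lemma D.1 to the variables $Z$ of these rounds.

Each of the three bounds fails with probability at most $e^{-\Lambda}=\rho/8$. ∎

**Lemma A.6.** *Suppose (3)–(5) hold. On the rows played by Algorithm 2, its loss exceeds that of $b$ by at most $\sqrt{Ln}+n+\Delta$. Moreover $\sum_{t\text{ contested}}a_t\le5G$.*

*Proof.* Consider a prefix with $E\le5G$, and let $L'\le L$ be the loss of $b$ on it. Comparing the total weight with $w_b$ gives $\sum_t\hat\phi_t\ge\eta\sum_t\hat g_{t,b}-n$. We also have $\sum_t(\omega_t-g_{t,b})=L'$. By (3), (4) and the choice of $\theta$,
$$\sum_t\mu_t\le L'+\frac n\eta+\sum_t(g_{t,b}-\hat g_{t,b})+\sum_tD_t\le L'+\frac n\eta+\frac\Delta2+\sum_{t\text{ late}}D_t.\tag{7}$$

Call a round *free* if it is borderline and not an upset. We claim that
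$$\sum_{t\text{ late}}D_t\le\sum_{t\text{ free}}\mu_t .$$
This is clear if the prefix has no late round. Otherwise it has at least $H-5G$ free rounds, and each has $\mu_t\ge0.4\,\theta\eta/u$ by Lemma D.2. The right side is then at least $40\theta u(\eta+\lambda)G$. By (5) and $\Lambda=\lambda\Delta/8\le\lambda G$, the left side is at most this quantity. The claim follows.

Combining the claim with (7) and (2),
$$(1+x)\sum_{t\text{ not free}}\mu_t\le L'+\sqrt{Ln}+n+\Delta\le2G.\tag{8}$$
By Lemma A.4, the left side bounds the loss on the prefix, and that loss is at least $E/2$. Thus $E\le4G$, and the next prefix has at most $4G+1\le5G$ upsets. By induction, (8) holds for the whole sequence, which proves the first statement.

Contested rounds are not free and have $\mu_t\ge0.4a_t$. So (8) also gives the second statement. ∎

*Proof of Theorem 3.1 and Corollary 3.2.* Assume the events of Lemmas A.3 and A.5. Assume also that the number of Phase II queries is at most $2\sum_tq_t+\Lambda$, where the sum is over the Phase II calls. By Lemma D.1 this last event fails with probability at most $\rho/8$. The total failure probability is at most $\rho$.

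**Burn-in.** Use Lemma A.3 and $T\le S$.

**Regret.** Since $b\in V$, the learner agrees with $b$ on every row not passed to Algorithm 2. Lemma A.6 covers the other rows.

**Labels.** Phase II makes at most $m=2^{-s}M$ calls. By Lemma A.6,
$$\sum_tq_t\le10G/\theta+2\eta H+4(\eta/\kappa+\lambda)m .$$
Recall that $u^2=e\sqrt\zeta$ and $\Lambda\le\lambda G$. The number of Phase II queries is therefore
$$O\Big((\eta+\lambda)G\big(G/\Delta+\sqrt\zeta\big)+(\eta/\kappa+\lambda)m\Big),\quad\text{where}\quad \frac\eta\kappa+\lambda\le\frac{8(d+\Lambda)}{\delta\sqrt{Ln}}.\tag{9}$$

If $L\ge n$, then $G\le2L$, and so
$$(\eta+\lambda)G^2/\Delta=O\big(\delta^{-2}L(1+\Lambda/n)\big),\qquad (\eta+\lambda)G\sqrt\zeta\le2(\eta/\kappa+\lambda)\zeta L .$$
Since $m\ge\zeta L$, this proves Corollary 3.2.

Now take $s=T$, so that $m\le2^{12}\zeta L$. The bound $O(B^*+\zeta L)$ is immediate. For the bound $O(\delta^{-2}Q^*)$ there are three cases.

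- If $L\ge n$, it follows from Corollary 3.2.
- If $L<d$, then $m=O(\zeta d)=O(B^*)$.
- If $d\le L<n$, then $G\le2n$ and $G/\Delta\le2\sqrt\kappa/\delta$. Hence $(\eta+\lambda)G=O(\kappa(d+\Lambda)/\delta)$. The first term of (9) is thus $O(\delta^{-2}\zeta(d+\Lambda))=O(\delta^{-2}B^*)$. The second is $O(\delta^{-1}\zeta(d+\Lambda)\sqrt{L/n})$. ∎

## B. Proof of Theorem 4.1

In Appendices B and C we assume that the learner never exceeds its query budgets, on any labels. Suppressing excess queries does not affect successful runs. We enlarge a matrix to size $M\times N$ by adding all-zero rows with label $0$ and duplicating columns, which preserves compactness. Symbols introduced in these appendices are local.

Put $z=\lfloor\zeta/16\rfloor\ge2$, $m=\lceil100zn\rceil$, $U=2Q+2$ and $W=\lfloor R\rfloor+1$. The rows form $S'$ *levels*, each containing $m$ *segments*. A segment at level $\sigma\in[S']$ consists of $U$ consecutive *blocks* of $2^\sigma W$ rows each.

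A *pattern* assigns $0$, $1$ or $*$ to every segment. Let $\nu$ be the following distribution on patterns.

1. Pick a level uniformly at random.
2. Give its segments independent Bernoulli$(1/z)$ symbols, and give all other segments $0$.
3. Overwrite one uniformly chosen segment of that level with $*$.

A *cylinder* is a set of patterns obtained by prescribing the symbols of some segments.

**Lemma B.1.** *There is a list of $\lfloor\sqrt N\rfloor$ patterns from the support of $\nu$ with these properties.*

*(a) For any two members with levels $\sigma\ge\sigma'$, at least $m/(8z)$ segments of level $\sigma$ carry $1$ in the first and $0$ in the second.*

*(b) Every cylinder $\mathcal C$ with $\nu(\mathcal C)\ge N^{-1/4}$ contains at least a fraction $\nu(\mathcal C)/2$ of the list.*

*Proof.* Sample the members independently from $\nu$. Given the levels and star positions, the count in (a) is binomial with mean at least $(m-2)/(2z)\ge m/(4z)$. By the Chernoff bound, each of the at most $N$ ordered pairs violates (a) with probability at most $e^{-m/(32z)}\le N^{-3}$.

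There are $4^{mS'}$ cylinders, and each violates (b) with probability at most $\exp(-N^{1/4}/16)$. Since $zS'\le N^{1/C}$, the total failure probability is below $1$ for large $C$. ∎

For each listed pattern and each $\tau\in[U]$, create one expert. It predicts the pattern's symbol on every unstarred segment. On the starred segment it predicts $0$ before block $\tau$, and $1$ from block $\tau$ onward. This uses at most $U\sqrt N\le N$ experts and at most $2^{S'+1}mUW\le M$ rows.

**Lemma B.2.** *This matrix is $\zeta$-compact.*

*Proof.* Experts that share a pattern are nested, so any set of them has $|\mathrm{PoC}|=\mathrm{DIAM}$. Suppose $V$ involves at least two patterns, and let $\sigma$ be their highest level. Then $|\mathrm{PoC}(V)|\le2^{\sigma+1}mUW$, while (a) gives $\mathrm{DIAM}(V)\ge2^\sigma mUW/(8z)$. The ratio is at most $16z\le\zeta$. ∎

Let the labels be the column of a uniformly random pair (pattern, $\tau$), so that regret equals loss. Fix the learner's random bits. Until Phase I queries the starred segment, its behavior depends only on the pattern. It thus defines a decision tree of depth at most $B$, which reads symbols of distinct segments and stops on reading $*$. The leaves are disjoint cylinders. Call a pattern *missed* if the tree does not read its star.

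**Lemma B.3.** *For a missed pattern, the loss exceeds $R$ for at least half the values of $\tau$.*

*Proof.* Consider the reference run in which the starred segment is labelled entirely $0$. It queries at most $Q$ blocks of that segment. Suppose block $\tau$ is not among them. Phase I queries nothing in the segment and Phase II proceeds in order, so the true run for $\tau$ coincides with the reference run through the end of block $\tau$.

For two such values $\tau<\tau'$, the two runs make the same predictions on block $\tau$, where their labels are opposite. Their losses sum to at least $2W>2R$. Hence at most $Q+1=U/2$ values of $\tau$ give loss at most $R$. ∎

*Proof of Theorem 4.1.* We show that in each of the following cases, more than a fraction $2\rho$ of the listed patterns are missed.

*Case 1: $B\le\frac18zS'\ln(1/\rho)$.* Let the all-zero path read $t_\sigma$ segments at level $\sigma$. At least half the levels have $t_\sigma\le\frac z4\ln(1/\rho)\le m/2$. Using $1-1/z\ge e^{-2/z}$, the all-zero leaf has $\nu$-probability
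$$\frac1{S'}\sum_\sigma\Big(1-\frac{t_\sigma}m\Big)\Big(1-\frac1z\Big)^{t_\sigma}\ge\frac{\sqrt\rho}4\ge N^{-1/4}.$$
By (b), it contains a fraction at least $\sqrt\rho/8>2\rho$ of the list.

*Case 2: $B\le zp/4$, where $p=\lfloor n/(8\ln(ez))\rfloor\ge1$.* Run the tree on a pattern from $\nu$ before its star is placed. The expected number of ones read is at most $B/z\le p/4$. The star then lands on a segment that was read with probability at most $B/m\le1/8$. By Markov's inequality, the star-free leaves with at most $p$ ones have total $\nu$-probability at least $5/8$.

There are at most $\sum_{i\le p}\binom{zp}i\le(ez)^p\le N^{1/8}$ such leaves. Those of probability below $N^{-1/4}$ contribute at most $N^{-1/8}\le1/8$. By (b), the others contain a fraction at least $1/4>2\rho$ of the list.

In either case, Lemma B.3 shows that the learner fails with probability above $\rho$ for every choice of its random bits. Some fixed label vector therefore makes it fail with probability above $\rho$. So $B$ exceeds both thresholds. Since $zp=\Omega(\zeta d)$, the theorem follows. ∎

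## C. Proof of Theorem 4.2

The hypotheses give $3\le n\le c^2L$ and $R\ge\max\{n,\sqrt L\}$. We use two constructions of a common form.

The *main part* of the matrix has $k$ groups of rows, and at most $\zeta L/20$ rows in all. We add $p=\lfloor L/2\rfloor$ *padding* rows, on which the experts predict distinct words of a binary code with minimum distance at least $p/4$. A Hamming ball of radius $p/4$ holds at most a fraction $e^{-p/8}$ of the cube, so a greedy code has at least $e^{p/8}\ge N$ words. Any two experts are then at distance at least $p/4\ge L/10$. The compactness is thus at most $\zeta/2+4\le\zeta$.

Pick a hidden expert $j$ uniformly at random. Given $j$, the labels are independent. Padding labels are fair coins, and each main label agrees with $j$ with probability $\frac12+\gamma$. In both constructions at most $L$ labels are random given $j$, and the others agree with $j$. So $j$ makes at most $L$ mistakes.

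Identify $\hat y_i$ with the mass it puts on label $1$. For a parameter $W$, define
$$F_g=\min\Big\{1,\frac1W\sum_{i\in\text{group }g}|\hat y_i-X_{i,j}|\Big\},\qquad F=\frac1k\sum_gF_g .$$

**Lemma C.1.** *If $\gamma kW\ge48R$ and $\mathbb EF\ge1/4$, then $\Pr[\mathrm{REG}>R]>1/8$.*

*Proof.* The learner's loss minus that of $j$ on row $i$ is $|\hat y_i-X_{i,j}|$ if $y_i=X_{i,j}$, and the negative of this otherwise. Condition on $j$ and take the rows in order of play. The conditional means of these differences sum to at least $2\gamma kWF$. The centered sum is a martingale with variance at most $L$, so it is below $-10\sqrt L$ with probability at most $1/100$.

Since $F\le1$, we have $\Pr[F\ge1/8]\ge1/7$. Thus $\mathrm{REG}\ge12R-10\sqrt L>R$ with probability at least $1/7-1/100>1/8$. ∎

*Proof of Theorem 4.2.* Let $Q_g$ be the number of queries in group $g$.

*Biased coins.* Take $k=\lfloor\log_2N\rfloor$ groups of $W=\lfloor L/(2k)\rfloor$ rows, so that $L/4\le kW\le L/2$. On the main part, the experts are the $2^k$ vectors that are constant on each group. Put $\gamma=48R/(kW)$, which is at most $1/4$ for small $c$.

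Let $j'$ be the expert obtained from $j$ by flipping group $g$. The law of the padding labels does not depend on the expert. By the chain rule, the KL divergence between the learner's transcripts under $j$ and $j'$ is at most $16\gamma^2\,\mathbb E[Q_g\mid j]$. By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $j$ and $g$, is at most $\sqrt{8\gamma^2Q/k}$.

For any fixed predictions, the values of $F_g$ for $j$ and $j'$ sum to $1$. Therefore
$$\mathbb EF\ge\tfrac12\big(1-\sqrt{8\gamma^2Q/k}\big).$$
Lemma C.1 forces $Q>k/(32\gamma^2)=\Omega(L^2n/R^2)$.

*Hidden blocks.* Put $v=\lfloor\zeta L/(2000R)\rfloor\ge4$, $k=\lfloor n/\ln v\rfloor\ge1$, $W=\lceil96R/k\rceil$ and $\gamma=1/2$. Each group has $v$ blocks of $W$ rows. Since $k\le R$, the main part has at most $97vR\le\zeta L/20$ rows. An expert chooses one block in each group and predicts $1$ on exactly those main rows. There are $v^k\le N$ experts.

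Fix a group $g$. Condition on the learner's random bits, the padding labels, and the hidden blocks of the other groups. Suppose the reference run, in which group $g$ is labelled entirely $0$, queries $t_g$ of its blocks. If the hidden block is the $i$-th of these to be queried, then $Q_g\ge i$. Hence $\mathbb EQ_g\ge\mathbb E[t_g^2]/(2v)$.

If the hidden block is none of these, the true run equals the reference run. Different choices of block are at distance $2W$ within the group, so at most one such choice has $F_g<1$. Hence $\mathbb EF_g\ge1-(\mathbb Et_g+1)/v$. Averaging over $g$ and applying Jensen's inequality,
$$\mathbb EF\ge\tfrac34-\sqrt{2Q/(kv)} .$$
Lemma C.1 forces $Q>kv/8=\Omega(\zeta Ln/(R\ln v))$.

If $L/R\le\zeta$, then $\ln v\le4\kappa$, and the second bound is $\Omega(\zeta Ld/R)$. If $L/R>\zeta$, then $\zeta Ld/R\le L^2n/R^2$. In either case the better of the two constructions proves the theorem. ∎

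### C.1. Proof of Corollary 4.3

Let $R=\sqrt{2Ln}+n$. The hypotheses give $\Lambda=O(d)$, so
$$Q^*=O\big(B^*+L+\zeta d\sqrt{L/n}\big)\le(\zeta LnS)^{O(1)} .$$
Apply Theorem 4.1 with $Q=\lceil(Q^*)^2\rceil$ and $S'=\lceil S/2\rceil$. For large $C$, its condition on $N$ holds because $S\le1/\rho$. Its condition on $M$ holds because $2^{S'}\le\sqrt M$ and $S\le\log_2M$.

A learner with at most $(Q^*)^2$ labels therefore needs $\Omega(B^*)$ queries in Phase I. This proves the burn-in claim, and it also shows that $\Omega(B^*)$ labels are necessary.

If $L/n$ exceeds a large constant, Theorem 4.2 shows that $\Omega(L+\zeta d\sqrt{L/n})$ labels are necessary as well. Otherwise this quantity is $O(\zeta d)=O(B^*)$. ∎

## D. Auxiliary lemmas

**Lemma D.1.** *Let $h>0$. If an adapted sequence satisfies $\mathbb E_te^{Y_t}\le1$, then with probability at least $1-e^{-h}$ all its partial sums are below $h$. In particular, for adapted $\xi_t\in[0,1]$, each of the following holds for all prefixes with probability at least $1-e^{-h}$:*
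$$\sum_t\xi_t>\tfrac12\sum_t\mathbb E_t\xi_t-h,\qquad \sum_t\xi_t<2\sum_t\mathbb E_t\xi_t+h .$$

*Proof.* The first statement is Ville's inequality for the nonnegative supermartingale $\exp(\sum_tY_t)$. For the others, take $Y_t=\frac12\mathbb E_t\xi_t-\xi_t$ or $Y_t=\xi_t-2\mathbb E_t\xi_t$, and use $e^{-\xi}\le1-\xi/2$ and $e^\xi\le1+2\xi$ on $[0,1]$. ∎

**Lemma D.2.** *The function $\mu_\eta$ is convex and decreasing. For $0<\eta\le2$,*
$$\mu_\eta(A)\ge0.4(1-A),\qquad \mu_\eta(A)\ge1-4A,\qquad \mu_\eta(1/2)\ge\tfrac12-\tfrac\eta8 .$$

*Proof.* Convexity and monotonicity follow from the definition. Apply $\ln(1+z)\le z$ to the two expressions
$$\mu_\eta(A)=-\tfrac1\eta\ln\big(1-(1-e^{-\eta})(1-A)\big)=1-\tfrac1\eta\ln\big(1+(e^\eta-1)A\big).$$
The first two bounds follow because $(1-e^{-\eta})/\eta\ge0.4$ and $(e^\eta-1)/\eta\le4$ on $(0,2]$. The third follows from $\mu_\eta(1/2)=\frac12-\frac1\eta\ln\cosh\frac\eta2$ and $\ln\cosh z\le z^2/2$. ∎
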